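\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Adaptive Wireless Communications in Unknown Environments: A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver listens to $k$ out of $n$ channels in each time slot, without knowing whether the channels are stochastic or jammed. The main result of Zhou and Jiang is that one exponential weights algorithm, AUFH-EXP3++, has regret at most $4k\sqrt{tn\ln n}$ under jamming and regret of order $nk\ln^3 t/\Delta$ on stochastic channels. We prove both bounds from first principles. The stochastic bound follows from a single exponential moment for a pair of channels. The proof uses neither a martingale tail inequality nor the convex analysis of later methods, allows ties between channels, and shows that the gap estimator of the algorithm can be deleted. For $k=1$ we prove the statement as published. For $k\ge2$ the published stochastic statement needs two corrections, and we give a counterexample for each. With these corrections we obtain the claimed rate over the full range of parameters, with explicit constants.
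\end{abstract}

\begin{IEEEkeywords}
Online learning, stochastic and adversarial bandits, semi-bandits, exponential weights, channel access.
\end{IEEEkeywords}

\section{Introduction}
A wireless receiver seldom knows why a channel is poor. The cause may be random fading, which is modeled by a stochastic multi-armed bandit (MAB), or a jammer, which is modeled by an adversarial MAB. The best possible regret grows like $\ln t$ in the first model and like $\sqrt t$ in the second. One would like a single channel access rule that comes close to both rates.

Zhou and Jiang \cite{ZJ} proposed such a rule, AUFH-EXP3++, by extending the EXP3++ algorithm of Seldin and Slivkins \cite{SS14} from one channel per slot to $k$ channels. Their main result is a pair of bounds for one tuning of the algorithm: a root-$t$ bound in the adversarial regime \cite[Theorem 1]{ZJ} and a polylogarithmic bound in the stochastic regime \cite[Theorem 4]{ZJ}.

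The first bound is a textbook computation, and the work lies in the second. Its existing proof applies Bernstein's inequality for martingales to define a good event for every slot, splits the number of plays of a channel into four terms, bounds the empirical gap on the good event, and sums a series of the form $\sum_t e^{-a\sqrt t}$.

Our proof starts from the fact that an exponential weight is already the quantity that a Chernoff bound estimates. Let $D$ be the estimated cumulative loss of a channel $f$ minus that of a better channel $g$. With learning rate $\eta$, exponential weights selects $f$ and omits $g$ with probability at most
\[
\min\{1,e^{-\eta D}\}\le e^{-\lambda D}\qquad\text{for every }\lambda\in[0,\eta].
\]
The analysis is free to choose $\lambda$, and for a suitable choice $\E e^{-\lambda D}$ shrinks by a fixed factor in each slot. Our contributions are the following.

\emph{1)} We give a self-contained proof of both bounds. The stochastic part has one lemma, whose proof uses $e^{-x}\le1-x+x^2$ and Markov's inequality. It treats all $k$ at once and does not require a unique best strategy.

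\emph{2)} We show that the gap estimator, which is the distinctive part of EXP3++, is not needed for these bounds. A fixed exploration schedule gives them with a still shorter proof.

\emph{3)} We correct the stochastic statement, which is false as printed already for $k=2$. In the exploration rule a sum is replaced by a minimum. In the additive constant, the gap to the best channel is replaced by a gap to the best strategy. Both changes are void for $k=1$, and neither alters the term that grows with $t$.

Section II reviews related works. Sections III and IV describe the model and the algorithm. Section V states the results and Section VI proves them. Section VII contains the counterexamples, which the proofs do not use, and Section VIII concludes.

\section{Related Works}
Bubeck and Slivkins \cite{BS12} gave the first algorithm for both regimes. EXP3++ was introduced in \cite{SS14}, and the analysis in \cite{ZJ} follows that paper. Seldin and Lugosi \cite{SL17} obtained $\ln^2t$ regret for $k=1$ and removed the exponential additive constant. They use a new gap estimator, built from confidence bounds, on top of the Bernstein argument.

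A second line of work changes the algorithm and bounds the regret in terms of itself. It includes Tsallis-INF \cite{ZS21}, whose simplest analysis known to us is that of Lee and Orabona \cite{LO25}. That analysis covers $k=1$, and rests on a local-norm bound for follow-the-regularized-leader, a shift of the losses, and the self-bounding step. For general $k$, Zimmert, Luo and Wei \cite{ZLW19} use a hybrid regularizer with separate stability and penalty lemmas, while Chen \emph{et al.} \cite{CLKH26} analyze heavy-tailed perturbations of the leader. The stochastic bounds of \cite{LO25,ZLW19,CLKH26} assume a unique best strategy. Their rates are optimal, hence better than those of \cite{ZJ}, and we do not claim to recover them.

The closest precedent for our argument is the SoftMix algorithm of Cesa-Bianchi and Fischer \cite{CF98}, whose weights are also analyzed through an exponential moment. There the learning rate itself is made small, using a known lower bound on the gap. We move this tuning from the algorithm into the proof, which leaves the learning rate free to handle the jammer. The inequality that permits this, $\min\{1,x\}\le x^\rho$ for $\rho\in[0,1]$, is familiar from Gallager's coding bound \cite{Gal65}. Our one-slot estimate is the usual first step towards Bernstein's inequality, and it is used in a similar way in the theory of fast rates \cite{vE15}. Pairing the channels of a strategy with those of a best one is standard for matroid bandits \cite{Kv14}. Under full information, Mourtada and Ga\"iffas \cite{MG19} showed that exponential weights adapts to stochastic losses without estimating gaps.

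For the adversarial bound we claim no new idea. We give a compact form of the EXP3 analysis \cite{ACFS02,BC12}, with the Cauchy--Schwarz step used in \cite{GLLO07,ZJ}.

\section{Problem Formulation}
\subsection{System Model}
There are $n\ge2$ channels. A \emph{strategy} is a set of $k$ channels, where $k$ is the $k_r$ of \cite{ZJ}. There are $N=\binom nk\le n^k$ strategies. In slot $t$ each channel $f$ has a loss $\ell_t(f)\in[0,1]$. The receiver draws a strategy $I_t$ and observes $\ell_t(f)$ for $f\in I_t$. Given the past, $I_t$ and $\ell_t$ are independent. We write $\E_t$ for the expectation given everything before slot $t$.

The loss of a strategy is $\ell_t(i)=\sum_{f\in i}\ell_t(f)$, and estimated and mean losses are extended to strategies in the same way. The \emph{regret} is
\[
R(t)=\E\sum_{s=1}^t\ell_s(I_s)-\min_i\E\sum_{s=1}^t\ell_s(i).
\]

\subsection{The Regimes of Wireless Environments}
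\subsubsection{Adversarial Regime}
The losses are arbitrary. This includes every oblivious jammer.

\subsubsection{Stochastic Regime}
Here $\E_t\ell_t(f)=\mu(f)$ for constants $\mu(f)$, as is the case for i.i.d.\ losses. Fix a best strategy $i^*$, that is, a set of $k$ channels with the smallest means, and a best channel $f^*\in i^*$. As in \cite{ZJ}, let $\Delta(f)=\mu(f)-\mu(f^*)$. Put
\[
F=\{f\notin i^*:\Delta(f)>0\},
\]
and for $f\in F$ define
\[
\delta(f)=\min\{\mu(f)-\mu(g):\ g\in i^*,\ \mu(g)<\mu(f)\}.
\]
Then $0<\delta(f)\le\Delta(f)\le1$. The two gaps agree when $k=1$. They also agree when the means take only two values, as in the stochastic experiments of \cite{ZJ}.

\section{The Adaptive Uncoordinated Frequency Hopping Algorithm}
Algorithm 1 is AUFH-EXP3++, with the exploration weights $u_t$ left as a parameter. For a measure on strategies, such as $u_t$ or $\omega_t$, we write $u_t(f)=\sum_{i\ni f}u_t(i)$ for the mass of the strategies that contain channel $f$.

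\begin{algorithm}
\caption{AUFH-EXP3++}
\begin{algorithmic}
\STATE \textbf{Input}: learning rates $\eta_t$, exploration parameters $\xi_t(f)\ge0$.
\STATE \textbf{Set}: $\tilde L_0=0$ and $\beta_t=\frac12\sqrt{\frac{\ln n}{tn}}$.
\FOR{time slot $t=1,2,\dots$}
\STATE 1: Let $\varepsilon_t(f)=\min\{\frac1{2n},\beta_t,\xi_t(f)\}$. Choose weights $u_t(i)\ge0$ of total mass $m_t\le\sum_f\varepsilon_t(f)$.
\STATE 2: Let $\omega_t(i)=e^{-\eta_t\tilde L_{t-1}(i)}\big/\sum_je^{-\eta_t\tilde L_{t-1}(j)}$.
\STATE 3: Draw $I_t$ from $(1-m_t)\omega_t+u_t$. It contains $f$ with probability $q_t(f)=(1-m_t)\omega_t(f)+u_t(f)$.
\STATE 4: Let $\tilde\ell_t(f)=\ell_t(f)/q_t(f)$ if $f\in I_t$, and $\tilde\ell_t(f)=0$ otherwise. Set $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tuning AUFH-EXP3++$^{\mathrm{AVG}}$ of \cite{ZJ} fixes $c\ge18$ and takes
\begin{equation}\label{eq:xi}
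\begin{aligned}
\xi_t(f)&=\frac{c\ln^2t}{t\,\hat\Delta_{t-1}(f)^2},\\
\hat\Delta_t(f)&=\min\Big\{1,\frac{\tilde L_t(f)-\min_g\tilde L_t(g)}{t}\Big\}.
\end{aligned}
\end{equation}
Here $\hat\Delta_0=0$, and $\xi_t(f)=\infty$ when the estimate is zero. Since $\hat\Delta_{t-1}(f)\le1$, this tuning gives
\[
\varepsilon_t(f)\ge\gamma_t:=\min\Big\{\frac1{2n},\ \beta_t,\ \frac{c\ln^2t}{t}\Big\}.
\]

Exploration is supported on a family $\mathcal C$ of $\lceil n/k\rceil$ strategies that cover all channels. The rule printed in \cite{ZJ} is\footnote{If $k$ does not divide $n$, each channel must be counted in only one of these sums, so that the probabilities add up to one.}
\begin{equation}\label{eq:sum}
u_t(i)=\sum_{f\in i}\varepsilon_t(f),\qquad i\in\mathcal C.
\end{equation}
The proof of \cite[Lemma 10]{ZJ} then uses the identity $u_t(f)=k\varepsilon_t(f)$. We need only the weaker property
\begin{equation}\label{eq:bal}
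\gamma_t\le u_t(f)\le k\,\varepsilon_t(f)\qquad\text{for all $t$ and $f$}.
\end{equation}
Rule \eqref{eq:sum} has this property when $k=1$, but not in general. We therefore also consider
\begin{equation}\label{eq:min}
u_t(i)=\min_{f\in i}\varepsilon_t(f),\qquad i\in\mathcal C,
\end{equation}
which is the same rule when $k=1$. Since $k|\mathcal C|\le n+k-1$, each channel lies in at least one and at most $k$ members of $\mathcal C$. So rule \eqref{eq:min} satisfies \eqref{eq:bal} for all $n$ and $k$. It is allowed in Step 1, because $m_t=\frac1k\sum_fu_t(f)$.

\section{Performance Results in Different Regimes}
\subsection{Adversarial Regime}
The first result is \cite[Theorem 1]{ZJ}. It holds for every choice of $u_t$ in Step 1, and in particular for rules \eqref{eq:sum} and \eqref{eq:min}.

\smallskip
\textbf{Theorem 1.} For $\eta_t=\beta_t$, any $\xi_t(f)\ge0$ and all $t$,
\[
R(t)\le4k\sqrt{tn\ln n}.
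\]

\subsection{Stochastic Regime}
Let $t^*$ be the least integer $t\ge2$ with $t\ge4c^2n\ln^4t/\ln n$. For $f\in F$ put
\[
t^*(f)=\max\big\{t^*,\lceil e^{1/\delta(f)^2}\rceil\big\}.
\]

\textbf{Theorem 2.} Let $c\ge18$ and $\eta_t\ge\beta_t$. Let $\xi_t$ be given by \eqref{eq:xi} and let $u_t$ satisfy \eqref{eq:bal}. In the stochastic regime, for all $t$,
\[
R(t)\le\sum_{f\in F}\frac{17ck\ln^3t}{\Delta(f)}+\sum_{f\in F}\Delta(f)\,t^*(f).
\]

In particular $R(t)\le17cnk\ln^3t/\Delta+n\max_ft^*(f)$, where $\Delta$ is the least positive $\Delta(f)$. With $\eta_t=\beta_t$ and rule \eqref{eq:min}, one algorithm satisfies Theorems 1 and 2 together, with no knowledge of the regime, the gaps or the horizon.

Theorem 2 is \cite[Theorem 4]{ZJ} with two corrections. Property \eqref{eq:bal} is required, and $t^*(f)$ has $\delta(f)$ in place of $\Delta(f)$. Section VII shows that neither correction can be dropped.

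The gap estimator, on the other hand, can be dropped.

\smallskip
\textbf{Corollary 3.} Let $c\ge18$, $\eta_t\ge\beta_t$ and $\xi_t(f)=c\ln^2t/t$, and let $u_t$ satisfy \eqref{eq:bal}. In the stochastic regime, for all $t$,
\[
R(t)\le\sum_{f\in F}\Delta(f)\big(ck\ln^3t+1+t^*(f)\big).
\]

Here $\varepsilon_t(f)=\gamma_t$ for every $f$. So the corollary applies to rule \eqref{eq:min}, and also to the printed rule \eqref{eq:sum} when $k$ divides $n$.

\section{Proofs of Regrets in Different Regimes}
Both regimes use the following consequences of Step 4:
\begin{equation}\label{eq:est}
\begin{gathered}
0\le\tilde\ell_s(f)\le1/q_s(f),\qquad\E_s\tilde\ell_s(f)=\E_s\ell_s(f),\\
\E_s\big[\tilde\ell_s(f)^2\big]\le1/q_s(f).
\end{gathered}
\end{equation}

\subsection{The Adversarial Regime}
\begin{IEEEproof}[Proof of Theorem 1]
Define
\begin{align*}
a_s&=\sum_i\omega_s(i)\Big(\tilde\ell_s(i)-\frac{\beta_s}2\tilde\ell_s(i)^2\Big),\\
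M_s(\eta)&=\Big(\frac1N\sum_ie^{-\eta\tilde L_s(i)}\Big)^{1/\eta}.
\end{align*}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\Big(\frac{M_s(\beta_s)}{M_{s-1}(\beta_s)}\Big)^{\beta_s}
=\sum_i\omega_s(i)e^{-\beta_s\tilde\ell_s(i)}\le1-\beta_sa_s,
\]
so $M_s(\beta_s)\le e^{-a_s}M_{s-1}(\beta_s)$. A power mean is nondecreasing in its exponent, so $M_s(\beta_{s+1})\le M_s(\beta_s)$. Starting from $M_0=1$ we get $M_t(\beta_t)\le\exp(-\sum_{s\le t}a_s)$. Keeping only the term of one strategy $j$ in $M_t$ gives
\begin{equation}\label{eq:hedge}
\sum_{s\le t}a_s\le\tilde L_t(j)+\frac{k\ln n}{\beta_t}.
\end{equation}

By Cauchy--Schwarz, $\tilde\ell_s(i)^2\le k\sum_{f\in i}\tilde\ell_s(f)^2$. As $m_s\le\frac12$, we have $q_s(f)\ge\omega_s(f)/2$, and \eqref{eq:est} yields
\[
\E_s\sum_i\omega_s(i)\tilde\ell_s(i)^2\le k\sum_f\frac{\omega_s(f)}{q_s(f)}\le2kn.
\]
Exploration adds at most $km_s\le kn\beta_s$ to the expected loss of slot $s$. Hence $\E_s\ell_s(I_s)\le\E_sa_s+2kn\beta_s$. Taking expectations in \eqref{eq:hedge} and using $\sum_{s\le t}s^{-1/2}\le2\sqrt t$, we obtain
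\[
R(t)\le\frac{k\ln n}{\beta_t}+2kn\sum_{s\le t}\beta_s\le4k\sqrt{tn\ln n},
\]
as claimed.
\end{IEEEproof}

\subsection{The Stochastic Regime}
In this subsection $c\ge18$, $\eta_t\ge\beta_t$, and \eqref{eq:bal} holds. The role of $t^*$ is to ensure that for $t\ge t^*$,
\begin{equation}\label{eq:floor}
q_s(f)\ge\gamma_t=\frac{c\ln^2t}{t}\qquad\text{for all $s\le t$ and all $f$}.
\end{equation}
To check this, note that the definition of $t^*$ gives first $t^*\ge n/\ln n\ge\sqrt n$, and then $t^*\ge100\,n\ln n>e^4$. Since $t/\ln^4t$ increases beyond $e^4$, we get $c\ln^2t/t\le\beta_t\le\frac1{2n}$ for $t\ge t^*$. For $2\le s\le t$ we have $q_s(f)\ge\gamma_s\ge\gamma_t$, because $c\ln^2s/s$ exceeds $1$ on $[2,e^2]$ and decreases afterwards. Finally $q_1(f)\ge\frac1{2n}$, because $\omega_1$ is uniform.

\smallskip
\textbf{Lemma 4.} Let $f,g$ be channels with $d=\mu(f)-\mu(g)>0$. Let $t\ge\max\{t^*,e^{1/d^2}\}$ and $D=\tilde L_{t-1}(f)-\tilde L_{t-1}(g)$. Then
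\[
\E\sum_{i:\,f\in i,\,g\notin i}\omega_t(i)\le\frac1{t^2},
\qquad
\Prob\Big[\frac D{t-1}\le\frac d4\Big]\le\frac1t.
\]

\begin{IEEEproof}
Put $\lambda=d\gamma_t/4$. For $s<t$ let $X_s=\tilde\ell_s(f)-\tilde\ell_s(g)$, a difference of two nonnegative terms. By \eqref{eq:est} and \eqref{eq:floor}, we have $|\lambda X_s|\le1$, $\E_sX_s=d$ and $\E_sX_s^2\le2/\gamma_t$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:step}
\E_se^{-\lambda X_s}\le1-\lambda d+\frac{2\lambda^2}{\gamma_t}=1-\frac{\lambda d}2\le e^{-\lambda d/2}.
\end{equation}
Conditioning on one slot after another gives $\E e^{-\lambda D}\le e^{-2b}$, where
\[
b=\frac{(t-1)\lambda d}4=\frac{t-1}t\cdot\frac c{16}\cdot d^2\ln^2t\ge\ln t.
\]
The last step uses $t\ge9$, $c\ge18$ and $d^2\ln t\ge1$.

Among the strategies that contain $f$ and omit $g$, replacing $f$ by $g$ is injective, and it multiplies $\omega_t(i)$ by $e^{\eta_tD}$. As $\omega_t$ has total mass one and $\lambda\le\beta_t\le\eta_t$,
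\[
\sum_{i:\,f\in i,\,g\notin i}\omega_t(i)\le\min\{1,e^{-\eta_tD}\}\le e^{-\lambda D}.
\]
Taking expectations proves the first claim. The event in the second claim is $e^{-\lambda D}\ge e^{-b}$, and by Markov's inequality its probability is at most $e^{-b}\le1/t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
Call $f\in F$ \emph{misplaced} in slot $s$ if $I_s$ contains $f$ and omits some $g\in i^*$ with $\mu(g)<\mu(f)$. Let $\pi_s(f)$ be the probability of this event. Pair the channels of $I_s\setminus i^*$ with those of $i^*\setminus I_s$ in any way. A pair $(f,g)$ contributes $\mu(f)-\mu(g)\le\Delta(f)$ to $\mu(I_s)-\mu(i^*)$, and the contribution is positive only if $f$ is misplaced. Hence
\begin{equation}\label{eq:dec}
R(t)\le\sum_{f\in F}\Delta(f)\Big(t^*(f)+\sum_{t^*(f)<s\le t}\pi_s(f)\Big).
\end{equation}

Let $s>t^*(f)$. There are at most $k$ choices of $g$, and each has $\mu(f)-\mu(g)\ge\delta(f)$. So the first claim of Lemma 4 and \eqref{eq:bal} give
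\begin{equation}\label{eq:pi}
\pi_s(f)\le\frac k{s^2}+k\,\E\varepsilon_s(f).
\end{equation}
By the second claim with $g=f^*$, we have $\hat\Delta_{s-1}(f)\ge\Delta(f)/4$ except with probability $1/s$. Therefore
\[
\pi_s(f)\le\frac k{s^2}+\frac ks+\frac{16ck\ln^2s}{s\,\Delta(f)^2}\le\frac{17ck\ln^2s}{s\,\Delta(f)^2}.
\]
Insert this in \eqref{eq:dec} and use $\sum_{s=2}^t(\ln^2s)/s\le\ln^3t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary 3]
Inequalities \eqref{eq:dec} and \eqref{eq:pi} did not use \eqref{eq:xi}. Now $\varepsilon_s(f)\le c\ln^2s/s$, and $\sum_{s>t^*}k/s^2\le k/t^*\le1$.
\end{IEEEproof}

\smallskip
\emph{Remark (contaminated channels).} The same argument tolerates contamination. Suppose that the means $\mu_s(f)=\E_s\ell_s(f)$ are deterministic but vary with $s$. Suppose also that, for some strategy $i^*$, some $d\in(0,1]$ and some integer $\tau$,
\[
\sum_{s<t}\big(\mu_s(f)-\mu_s(g)\big)\ge(t-1)d
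\]
whenever $t>\tau$, $f\notin i^*$ and $g\in i^*$. The bound in \eqref{eq:step} becomes $\exp(-\lambda(\mu_s(f)-\mu_s(g))+\lambda d/2)$. Its product over $s<t$ is still at most $e^{-2b}$, so Lemma 4 holds for such $f$, $g$ and $t$. Charging $1$ for each channel of $I_s\setminus i^*$, the algorithm of Corollary 3 satisfies
\[
R(t)\le n\big(ck\ln^3t+1+\max\{\tau,t^*,\lceil e^{1/d^2}\rceil\}\big).
\]

\section{Necessity of the Two Corrections}
\textbf{Proposition 5.} Let $k=2$.

a) With the tuning \eqref{eq:xi} and the printed rule \eqref{eq:sum}, there is a fixed stochastic environment in which $R(t)=\Omega(\sqrt t)$.

b) For $n=3$, every algorithm and every $t$, there is an i.i.d.\ environment in which every positive $\Delta(f)$ is at least $3/8$ and $R(t)\ge\sqrt t/32$.

\smallskip
In both cases \cite[Theorem 4]{ZJ} would give $R(t)=O(1+\ln^3t)$, with a constant that depends only on $c$. Part a) shows that the printed algorithm has to be changed. Part b) shows that no algorithm satisfies the bound with $\Delta(f)$ in place of $\delta(f)$.

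\begin{IEEEproof}
a) Take $n=4$, $\mathcal C=\{\{1,2\},\{3,4\}\}$ and the constant losses $(0,1,0,1)$. The best strategy has loss $0$, and both covering strategies have loss $1$. In each slot $s$, a channel that minimizes $\tilde L_{s-1}$ has $\hat\Delta_{s-1}(f)=0$, and so $\varepsilon_s(f)=\min\{\frac18,\beta_s\}$. Under \eqref{eq:sum} its covering strategy is played with at least this probability. Thus $R(t)\ge\sum_{s\le t}\min\{\frac18,\beta_s\}=\Omega(\sqrt t)$.

b) This is the usual two-point argument. Let $\theta=1/(8\sqrt t)$. Channels $1$ and $2$ have the constant losses $0$ and $\frac12$. Channel $3$ has Bernoulli losses of mean $\frac12+\theta$ under $\Prob_+$ and of mean $\frac12-\theta$ under $\Prob_-$. The relative entropy between the two laws of the first $t$ loss vectors satisfies
\[
\mathrm{KL}\le t\,\frac{(2\theta)^2}{1/4-\theta^2}<\frac12.
\]
By Pinsker's inequality, $|\Prob_+[A]-\Prob_-[A]|\le\sqrt{\mathrm{KL}/2}\le\frac12$ for every event $A$ determined by the first $t$ slots. So for $s\le t$,
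\[
\Prob_+\big[I_s\ne\{1,2\}\big]+\Prob_-\big[I_s=\{1,2\}\big]\ge\tfrac12.
\]
Each of these two events costs at least $\theta$ in its environment. The two regrets therefore add up to at least $t\theta/2=\sqrt t/16$.
\end{IEEEproof}

\section{Conclusion and Future Works}
The stochastic guarantee of AUFH-EXP3++ comes down to one exponential moment for each pair of channels, taken at a rate below the learning rate. It requires only that every channel be observed with probability about $\ln^2t/t$, and that exploration not be much more frequent than this. Estimating the gaps is optional.

We have not treated the companion statements of \cite{ZJ} on known gaps, memory-bounded jammers and the mixed regime, and we have treated contamination only for the fixed schedule. The additive constant in Theorem 2 is exponential in the inverse squared gap, as it is in \cite{ZJ,SS14}. It would be interesting to reach a polynomial constant, as in \cite{SL17}, by an equally short argument.

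\end{document}
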